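# Smoothing by Infimal Convolution Outside the Domain: Which Kernels Yield a Projection?

Claude

*Autonomous unpublished manuscript*

**Abstract** As the parameter tends to zero, the proximal points of a closed, proper, convex function converge to the projection onto the closure of its domain. We determine what remains of this fact when the squared norm is replaced by a differentiable, supercoercive, convex kernel on $\mathbb R^n$. The cluster points of the minimizers in the infimal convolution solve a variational inequality that involves only the domain and the behavior of the kernel at infinity. If the domain has nonempty interior, all solutions occur for a suitable function. For $n\ge2$ we deduce that the minimizers converge, for all functions and at all points, if and only if the rescaled sublevel sets of the kernel converge to a strictly convex body with the origin in its interior. The limit is then the projection in the gauge of that body. For kernels $\sum_i\theta(w_i)$ with $\theta$ even, this means that $\theta$ is regularly varying of index $p\in(1,\infty)$. If only indicator functions are admitted and $n\ge3$, exactly one further class of these kernels gives convergence, and it selects the $\ell_1$-projection of maximal entropy.

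**Keywords** Infimal convolution · Proximal mapping · Supercoercivity · Metric projection · Regular variation · Convex-composite

**Mathematics Subject Classification (2020)** 49J52 · 49J53 · 90C25 · 41A65 · 26A12

## 1 Introduction

Moreau [14] introduced the proximal mapping of a closed, proper, convex function $f$ as a generalization of the projection onto a convex set. The projection returns in the limit. As the regularization parameter tends to zero, the proximal point of any $x\in\mathbb R^n$ converges to the point of $\operatorname{cl}\operatorname{dom}f$ nearest to $x$, see [4, Théorème 2.2].

Kernels $\omega$ other than the squared norm were studied by Strömberg [18], Beck and Teboulle [1], and Burke and Hoheisel [5, 6]. They lead to the approximations

$$f_\lambda(x):=(f\#\omega_\lambda)(x)=\min_{u}\Big\{f(u)+\lambda\,\omega\Big(\frac{x-u}{\lambda}\Big)\Big\}\qquad(\lambda>0).\tag{1}$$

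The minimizers $u_\lambda(x)$ in (1) are also known as anisotropic proximal points [7, 13], and their joint dependence on $(x,\lambda)$ is examined in [10]. By [6, Proposition 3.11], the functions $f_\lambda$ are smooth and epi-converge to $f$, for every $f$, precisely when $\omega$ is differentiable and supercoercive. For such kernels, [6] shows that $u_\lambda(x)\to x$ if $x\in\operatorname{dom}f$, and identifies the limit of $\nabla f_\lambda(x)$ if $x\in\operatorname{dom}\partial f$.

These results do not cover points outside the domain, although smoothing methods for constrained problems routinely visit such points. If $\omega$ is a power of a norm, then $\omega_\lambda$ is a multiple of $\omega$, and one is led to nearest points in that norm. In general, however, the geometry of (1) changes with $\lambda$. We therefore ask: *for which kernels does $u_\lambda(x)$ converge for all $f$ and all $x$, and what can happen for the others?*

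Our main result, Theorem 4.4, describes the possible cluster points for every differentiable, supercoercive, convex kernel. The description is exact for domains with nonempty interior. For $n\ge2$ it yields three characterizations.

- The minimizers stay bounded for all $f$ and $x$ if and only if the large sublevel sets of $\omega$ have bounded eccentricity. The same condition decides whether $u_\lambda(x)\to x$ always holds on the closure of $\operatorname{dom}f$. The kernel $w_1^2+w_2^4$ already violates it.
- The minimizers converge for all $f$ and $x$ if and only if the rescaled sublevel sets converge to a strictly convex body with the origin in its interior. The limit is then a metric projection onto $\operatorname{cl}\operatorname{dom}f$.
- The direction of $\nabla f_\lambda(x)$ converges to a vector strongly separating $x$ from $\operatorname{dom}f$, for all $f$ and all $x\notin\operatorname{cl}\operatorname{dom}f$, if and only if such a limit body exists and is smooth, rather than strictly convex.

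For separable kernels built from one even function, the last two conditions reduce to regular variation of index $p\in(1,\infty)$. This excludes exponential and entropic kernels. For this separable class and $n\ge3$ we also settle the case in which $f$ ranges over indicator functions only.

The limit of rescaled sublevel sets is not a new object. Pesme, Dragomir and Flammarion [16] use it to identify the limiting direction of mirror flow, and Cominetti [8] uses related asymptotic averages for penalty trajectories. In those works such limits serve to prove convergence. The main point here is the converse. Divergent central paths are constructed in [3, 11]. Our construction is inductive in a similar spirit, but it works for a prescribed kernel and produces every admissible cluster point.

Section 2 collects the required facts from convex analysis. Section 3 describes a kernel at infinity, and Section 4 contains the main results. Polynomial and separable kernels are classified in Section 5. Section 6 gives a consequence for convex-composite functions, and Section 7 concludes.

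*Notation:* The closed Euclidean unit ball is $\mathbb B$, and $B_r(x)$ is the open ball of radius $r$ about $x$. For $v\ne0$ we put $\operatorname{dir}v:=v/\|v\|$. The indicator function, support function and normal cone of a convex set $D$ are $\delta_D$, $\sigma_D$ and $N_D$. Outer limits are understood as in [17].

## 2 Preliminaries

Let $\Gamma$ be the class of proper, lower semicontinuous, convex functions $\mathbb R^n\to\mathbb R\cup\{+\infty\}$. A *kernel* is a differentiable convex function $\omega:\mathbb R^n\to\mathbb R$ with $\omega(w)/\|w\|\to\infty$ as $\|w\|\to\infty$. Throughout, $\omega$ is a kernel and $U_\lambda(x)$ is the set of minimizers in (1).

**Proposition 2.1** [6, Proposition 3.6 and Theorem 3.10] *Let $f\in\Gamma$. Then $f_\lambda$ is continuously differentiable, $U_\lambda(x)\neq\emptyset$, and*

$$u\in U_\lambda(x)\iff\nabla\omega\Big(\frac{x-u}{\lambda}\Big)\in\partial f(u).\tag{2}$$

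*For such $u$, the gradient in (2) equals $\nabla f_\lambda(x)$. If $x\in\operatorname{dom}f$, then every selection $u_\lambda(x)\in U_\lambda(x)$ converges to $x$ as $\lambda\downarrow0$.*

Statements about $u_\lambda(x)$ always refer to $\lambda\downarrow 0$ and are meant to hold for every selection.

A *body* is a compact convex set $K$ with $0\in\operatorname{int}K$. Its gauge is $\gamma_K(z):=\inf\{s>0\mid z\in sK\}$. A body is *strictly convex* if its boundary contains no segment. It is *smooth* if each boundary point has only one unit normal, or equivalently, if $\gamma_K$ is differentiable off the origin. We put

$$\mathcal N(K):=\{(\operatorname{dir}z,\nu)\mid z\in\operatorname{bd}K,\ \nu\in N_K(z),\ \|\nu\|=1\}.$$

Every unit vector occurs both as a first and as a second component in $\mathcal N(K)$, and

$$\partial\gamma_K(z)=\{\nu/\sigma_K(\nu)\mid(\operatorname{dir}z,\nu)\in\mathcal N(K)\}\qquad(z\neq0).\tag{3}$$

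For a nonempty closed convex set $D$, the distance and the projection in the gauge of $K$ are

$$\Delta_D^K(x):=\min_{u\in D}\gamma_K(x-u),\qquad P_D^K(x):=\operatorname*{argmin}_{u\in D}\gamma_K(x-u).$$

The function $\Delta^K_D=\delta_D\#\gamma_K$ is finite and convex. For $u\in D$, subdifferential calculus gives

$$u\in P^K_D(x)\iff N_D(u)\cap\partial\gamma_K(x-u)\ne\emptyset,\tag{4}$$

and in this case the intersection equals $\partial\Delta^K_D(x)$. If $K$ is strictly convex, then $P_D^K$ is single-valued.

**Lemma 2.2** *Let $n\ge2$, and let $K,K'$ be bodies. Suppose that every unit vector occurs as a first component in $\mathcal N(K)\cap\mathcal N(K')$, or that every unit vector occurs as a second component. Then $K'$ is a positive multiple of $K$.*

*Proof* For $(d,\nu)\in\mathcal N(K)$ we have

$$\frac{\nu}{\langle d,\nu\rangle}\in\frac{\partial\gamma_K(d)}{\gamma_K(d)},\qquad\frac{d}{\langle d,\nu\rangle}\in\frac{\partial\sigma_K(\nu)}{\sigma_K(\nu)},$$

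and likewise for $K'$. In the first case, the locally Lipschitz function $\log\gamma_K-\log\gamma_{K'}$ therefore has zero gradient almost everywhere. Since $\mathbb R^n\setminus\{0\}$ is connected, it is constant. In the second case, apply the same argument to $\log\sigma_K-\log\sigma_{K'}$. □

## 3 The Kernel at Infinity

Convexity gives $\langle\nabla\omega(w),w\rangle\ge\omega(w)-\omega(0)$. By supercoercivity, the left side is positive for large $\|w\|$, and

$$\|\nabla\omega(w)\|\to\infty\qquad(\|w\|\to\infty).\tag{5}$$

**Definition 3.1** The *horizon relation* $\mathcal H$ of $\omega$ is the set of cluster points of $(\operatorname{dir}w,\operatorname{dir}\nabla\omega(w))$ as $\|w\|\to\infty$. We put $c_\omega:=\min\{\langle d,\nu\rangle\mid(d,\nu)\in\mathcal H\}$.

The set $\mathcal H$ is nonempty and compact, and $c_\omega\geq0$. By rescaling, we have for $z\neq0$

$$(\operatorname{dir}z,\nu)\in\mathcal H\iff\exists\,z^j\to z,\ \mu_j\downarrow0:\ \operatorname{dir}\nabla\omega(z^j/\mu_j)\to\nu.\tag{6}$$

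For $\beta>\omega(0)$, the sublevel set $S_\beta:=\{\omega\le\beta\}$ is a body. Its only unit normal at a boundary point $w$ is $\operatorname{dir}\nabla\omega(w)$. Let $r(\beta)$ and $R(\beta)$ be the least and the greatest norm of a boundary point. Both tend to infinity with $\beta$. Let $\mathcal K$ be the set of cluster points of

$$K_\beta:=S_\beta/R(\beta)\qquad(\beta\to\infty)$$

in the Hausdorff metric. It is nonempty by Blaschke's selection theorem, and $\max_{z\in K}\|z\|=1$ for all $K\in\mathcal K$.

**Definition 3.2** The kernel has *bounded eccentricity* if $\limsup_{\beta\to\infty}R(\beta)/r(\beta)<\infty$. It has the *limit shape* $K$ if $K$ is a body and $K_\beta\to K$.

A kernel with a limit shape has bounded eccentricity. Under bounded eccentricity, all members of $\mathcal K$ are bodies.

**Lemma 3.3**

a) *If $\omega$ has bounded eccentricity, then $c_\omega>0$ and $\mathcal H=\bigcup_{K\in\mathcal K}\mathcal N(K)$.*

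b) *If $n\ge2$ and $c_\omega>0$, then $\omega$ has bounded eccentricity.*

*Proof* a) Let $\nu$ be the unit normal at $w\in\operatorname{bd}S_\beta$. Then $\langle w,\nu\rangle=\sigma_{S_\beta}(\nu)\ge r(\beta)$, so $\langle\operatorname{dir}w,\nu\rangle\ge r(\beta)/R(\beta)$. Hence $c_\omega>0$.

Let $(d,\nu)\in\mathcal H$ arise from a sequence $\{w^k\}$, and put $\beta_k:=\omega(w^k)$. Along a subsequence, $K_{\beta_k}\to K\in\mathcal K$ and $w^k/R(\beta_k)\to z$. Then $z\in K$ and $\nu\in N_K(z)$, so $z\neq0$ and $(d,\nu)\in\mathcal N(K)$.

Conversely, let $K_{\beta_k}\to K$ with $\beta_k\to\infty$, and let $\nu$ be a unit normal to $K$ at $z$. The Euclidean projections $z^k$ of $z+\nu$ onto $K_{\beta_k}$ converge to $z$. For large $k$, the vector $z+\nu-z^k$ is a positive multiple of $\nabla\omega(R(\beta_k)z^k)$. Thus $(\operatorname{dir}z,\nu)\in\mathcal H$.

b) For large $\beta$ we have $\langle\operatorname{dir}w,\operatorname{dir}\nabla\omega(w)\rangle\ge c_\omega/2$ on $\operatorname{bd}S_\beta$. Let $d(s)$ be a great circle traversed with unit speed, and define $\rho(s)>0$ by $\omega(\rho(s)d(s))=\beta$. The implicit function theorem gives $\rho'\langle\nabla\omega,d\rangle+\rho\langle\nabla\omega,d'\rangle=0$, so $|\rho'/\rho|\le2/c_\omega$. Therefore $R(\beta)/r(\beta)\le e^{2\pi/c_\omega}$. □

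**Proposition 3.4** *Let $n\ge2$ and $c_\omega>0$.*

a) *If no two pairs in $\mathcal H$ share their second component, then $\omega$ has a strictly convex limit shape.*

b) *If no two pairs in $\mathcal H$ share their first component, then $\omega$ has a smooth limit shape.*

*Proof* By Lemma 3.3, $\mathcal N(K)\subset\mathcal H$ for all $K\in\mathcal K$. Since every unit vector occurs in each component of $\mathcal N(K)$, either hypothesis forces $\mathcal N(K)=\mathcal H$. By Lemma 2.2 and the normalization, $\mathcal K$ consists of a single body $K$, and so $K_\beta\to K$. A segment in $\operatorname{bd}K$ would give two pairs with the same second component. A boundary point with two unit normals would give two pairs with the same first component. □

## 4 Cluster Points and Convergence of the Minimizers

For a nonempty closed convex set $D$, we define the *horizon projection* by

$$\Pi_D(x):=\big\{u\in D\ \big|\ u=x,\ \text{ or }\ (\operatorname{dir}(x-u),\nu)\in\mathcal H\text{ for some }\nu\in N_D(u)\big\}.$$

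For $\omega=\frac12\|\cdot\|^2$ this is the Euclidean projection.

**Lemma 4.1** *Let $f\in\Gamma$ and $D:=\operatorname{cl}\operatorname{dom}f$. Let $x^k\to\bar x$, $\lambda_k\downarrow0$, $u^k\in U_{\lambda_k}(x^k)$ and $v^k:=\nabla f_{\lambda_k}(x^k)$.*

a) *If $u^k\to u\ne\bar x$, then $\|v^k\|\to\infty$, and every cluster point $\nu$ of $\{\operatorname{dir}v^k\}$ satisfies $\nu\in N_D(u)$ and $(\operatorname{dir}(\bar x-u),\nu)\in\mathcal H$.*

b) *If $c_\omega>0$, then $\limsup_k\|x^k-u^k\|\le\operatorname{dist}(\bar x,D)/c_\omega$.*

*Proof* Put $z^k:=x^k-u^k$, so that $v^k=\nabla\omega(z^k/\lambda_k)$. Fix $a\in\operatorname{dom}f$. Since $f$ has an affine minorant, (2) yields a constant $M$ with

$$\langle v^k,a-u^k\rangle\le f(a)-f(u^k)\le M(1+\|z^k\|).\tag{7}$$

a) We have $\|v^k\|\to\infty$ by (5), and the pair lies in $\mathcal H$ by (6). Dividing (7) by $\|v^k\|$ gives $\langle\nu,a-u\rangle\le0$.

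b) Suppose that $\|z^k\|\to L\in(0,\infty]$ along a subsequence. Then again $\|v^k\|\to\infty$. We write $a-u^k=z^k+(a-x^k)$ and divide (7) by $\|v^k\|\|z^k\|$ to obtain

$$\langle\operatorname{dir}z^k,\operatorname{dir}v^k\rangle\le\frac{\|x^k-a\|}{\|z^k\|}+o(1).$$

Hence $L$ is finite and $c_\omega L\le\|\bar x-a\|$. Now take the infimum over $a$. □

The next two lemmas prepare a converse to part a). In both, $D$ is a closed convex set with nonempty interior. Let $\Gamma(D)$ consist of the strongly convex $f\in\Gamma$ that satisfy $\operatorname{int}D\subset\operatorname{dom}f\subset D$ and are $C^\infty$ on $\operatorname{int}D$. For these functions the minimizer in (1) is unique.

Given $x\notin\operatorname{int}D$ and a compact set $A\subset\operatorname{int}D$, we call a pair $(u,\nu)$ *admissible for $(x,A)$* if

$$u\in\operatorname{int}D,\qquad(\operatorname{dir}(x-u),\nu)\in\mathcal H,\qquad\langle\nu,a-u\rangle<0\quad\forall a\in A.$$

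**Lemma 4.2** *Let $x\notin\operatorname{int}D$ and $\bar u\in\Pi_D(x)$, and let $A\subset\operatorname{int}D$ be compact. Then there are pairs $(u,\nu)$ admissible for $(x,A)$ with $u$ arbitrarily close to $\bar u$.*

*Proof* Choose a nonempty compact convex set $A'$ and $\rho>0$ with $A\subset\operatorname{int}A'$ and $A'+\rho\mathbb B\subset\operatorname{int}D$. For $\varepsilon\in[0,1)$ put

$$E_\varepsilon:=\bigcup_{\varepsilon\le s\le1}\big[(1-s)\bar u+sA'+\rho s(1-s)\mathbb B\big].$$

These sets are compact and contain $A'$. They are convex because $s(1-s)$ is concave, and they lie in $\operatorname{int}D$ for $\varepsilon>0$. Moreover,

$$\tfrac12(\bar u+y)\in\operatorname{int}E_0\qquad\forall y\in E_0\setminus\{\bar u\}.\tag{8}$$

Indeed, if $y$ belongs to the set in brackets with parameter $s>0$, then the midpoint is interior to the set with parameter $s/2$, since $1-s<1-s/2$.

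We next find $\mu_j\downarrow0$ and $b^j\to\bar u$ such that, for each $\varepsilon>0$ and all large $j$,

$$\omega\Big(\frac{x-y}{\mu_j}\Big)\ge\omega\Big(\frac{x-b^j}{\mu_j}\Big)\qquad\forall y\in E_\varepsilon.\tag{9}$$

If $\bar u=x$, take $b^j:=x$ and any $\mu_j\downarrow0$. Then (9) holds by coercivity, as $x\notin E_\varepsilon$. Otherwise there is $\bar\nu\in N_D(\bar u)$ with $(\operatorname{dir}(x-\bar u),\bar\nu)\in\mathcal H$. By (6) we can arrange that $\operatorname{dir}\nabla\omega((x-b^j)/\mu_j)\to\bar\nu$. Since $\min_{y\in E_\varepsilon}\langle\bar\nu,\bar u-y\rangle>0$, the gradient inequality at $(x-b^j)/\mu_j$ gives (9).

Fix $\varepsilon>0$. Let $y^j$ minimize the left side of (9) over $E_\varepsilon$, and put $g^j:=\nabla\omega((x-y^j)/\mu_j)$. Optimality gives $g^j\in N_{E_\varepsilon}(y^j)$. The gradient inequality at $(x-y^j)/\mu_j$ and (9) give $\langle g^j,b^j-y^j\rangle\ge0$ for large $j$. Let $(u_\varepsilon,\nu_\varepsilon)$ be a cluster point of $(y^j,\operatorname{dir}g^j)$. Then $u_\varepsilon\in E_\varepsilon$, so $u_\varepsilon\ne x$, and

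$$(\operatorname{dir}(x-u_\varepsilon),\nu_\varepsilon)\in\mathcal H,\qquad\nu_\varepsilon\in N_{E_\varepsilon}(u_\varepsilon),\qquad\langle\nu_\varepsilon,\bar u-u_\varepsilon\rangle\ge0.$$

This pair is admissible because $A\subset\operatorname{int}E_\varepsilon$.

Finally, let $(u_0,\nu_0)$ be a cluster point of these pairs as $\varepsilon\downarrow0$. Then $\nu_0\in N_{E_0}(u_0)$ and $\langle\nu_0,\bar u-u_0\rangle\ge0$. Thus both $u_0$ and $\bar u$ maximize $\langle\nu_0,\cdot\rangle$ over $E_0$, and so does their midpoint. By (8), $u_0=\bar u$. □

**Lemma 4.3** *Let $x^k\notin\operatorname{int}D$, and let $O_k\subset\mathbb R^n\times\mathbb R^n$ be open $(k\in\mathbb N)$. Suppose that, for all $k$ and all compact $A\subset\operatorname{int}D$, the set $O_k$ contains a pair admissible for $(x^k,A)$. Then there are $f\in\Gamma(D)$ and $\lambda_k\downarrow0$ with*

$$\big(u_{\lambda_k}(x^k),\ \operatorname{dir}\nabla f_{\lambda_k}(x^k)\big)\in O_k\qquad\forall k\in\mathbb N.$$

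*Proof* Fix a convex $C^\infty$ function $\chi:\mathbb R\to[0,\infty)$ that vanishes on $(-\infty,-1]$ and has $\chi'(0)=1$. Fix compact sets $Q_1\subset Q_2\subset\dots\subset\operatorname{int}D$ whose interiors cover $\operatorname{int}D$. Starting from $F_0:=\frac12\|\cdot\|^2$ and $\lambda_0:=1$, we construct smooth convex functions $F_k$, points $u^k\in\operatorname{int}D$ and numbers $\lambda_k$.

In step $k$, put $A_k:=Q_k\cup\{u^1,\dots,u^{k-1}\}$, and take $(u,\nu)\in O_k$ admissible for $(x^k,A_k)$. By (5) and (6) there are $y^j\to u$ and $\mu_j\downarrow0$ such that $v^j:=\nabla\omega((x^k-y^j)/\mu_j)$ satisfies $\|v^j\|\to\infty$ and $\operatorname{dir}v^j\to\nu$. The vectors $q^j:=v^j-\nabla F_{k-1}(y^j)$ have the same two properties. Hence, for some large $j$,

$$y^j\in\operatorname{int}D,\quad(y^j,\operatorname{dir}v^j)\in O_k,\quad\mu_j\le\lambda_{k-1}/2,\quad\langle q^j,a-y^j\rangle\le-1\quad\forall a\in A_k.$$

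With this $j$, set

$$u^k:=y^j,\qquad\lambda_k:=\mu_j,\qquad F_k:=F_{k-1}+\chi(\langle q^j,\cdot-u^k\rangle).$$

The added term and its gradient vanish on $A_k$, and

$$\nabla F_k(u^k)=\nabla\omega\big((x^k-u^k)/\lambda_k\big).$$

Define $f:=\delta_D+\sup_kF_k$. This function is lower semicontinuous and strongly convex, and it equals $F_m$ on $Q_m$. Hence $f\in\Gamma(D)$. For each $k$ we may choose $m>k$ with $u^k\in\operatorname{int}Q_m$, which shows that $\nabla f(u^k)=\nabla F_m(u^k)=\nabla F_k(u^k)$. Proposition 2.1 now gives $u_{\lambda_k}(x^k)=u^k$ and $\nabla f_{\lambda_k}(x^k)=\nabla F_k(u^k)$. □

**Theorem 4.4** *Let $\omega$ be any kernel, and let $D\subset\mathbb R^n$ be nonempty, closed and convex.*

a) *For every $f\in\Gamma$ with $\operatorname{cl}\operatorname{dom}f=D$,*

$$\operatorname*{Lim\,sup}_{x\to\bar x,\ \lambda\downarrow0}U_\lambda(x)\subset\Pi_D(\bar x)\qquad\forall\bar x\in\mathbb R^n.\tag{10}$$

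b) *Let $\operatorname{int}D\ne\emptyset$, and let $X\subset\mathbb R^n$ be countable. Then there is $f\in\Gamma(D)$ for which (10) holds with equality at every $\bar x\in\mathbb R^n$, and*

$$\operatorname*{Lim\,sup}_{\lambda\downarrow0}U_\lambda(\bar x)=\Pi_D(\bar x)\qquad\forall\bar x\in X.$$

*Proof* a) Every cluster point lies in $D$, so this follows from Lemma 4.1 a).

b) Let $\bar x\in\operatorname{int}D$. Then $\langle\nu,\bar x-u\rangle<0$ for every nonzero $\nu\in N_D(u)$, and $c_\omega\ge0$ gives $\Pi_D(\bar x)=\{\bar x\}$. At such points both equalities hold for all $f\in\Gamma(D)$, by Proposition 2.1. In particular, we may assume that $D\ne\mathbb R^n$.

Let $T:=\{(x,u)\mid x\notin\operatorname{int}D,\ u\in\Pi_D(x)\}$. Choose a countable dense subset $T_0\subset T$ that contains a dense subset of $\{x\}\times\Pi_D(x)$ for each $x\in X\setminus\operatorname{int}D$. List $T_0$ as a sequence $(x^k,\bar u^k)$ in which each element occurs infinitely often.

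By Lemma 4.2, we can apply Lemma 4.3 with $O_k:=B_{1/k}(\bar u^k)\times\mathbb R^n$. For the resulting $f$ and every $(x,u)\in T_0$, the point $u$ is a cluster point of $u_\lambda(x)$. Outer limits are closed, and the left side of (10) has closed graph as a function of $\bar x$. Both equalities now follow from a). □

Under bounded eccentricity, the horizon projection is a union of metric projections.

**Proposition 4.5** *Let $\omega$ have bounded eccentricity, let $f\in\Gamma$, and put $D:=\operatorname{cl}\operatorname{dom}f$.*

a) *We have $\Pi_D(x)=\bigcup_{K\in\mathcal K}P^K_D(x)$ for all $x$.*

b) *Let $\bar x\notin D$. Every cluster point of $\operatorname{dir}\nabla f_\lambda(x)$, as $x\to\bar x$ and $\lambda\downarrow0$, is the direction of an element of $\partial\Delta^K_D(\bar x)$ for some $K\in\mathcal K$.*

*Proof* a) For $x\in D$ both sides equal $\{x\}$, since $c_\omega>0$. For $x\notin D$, combine Lemma 3.3 a) with (3) and (4).

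b) Let $\nu$ be such a cluster point. By Lemma 4.1 b), we may assume that the associated minimizers converge to some $u\in D$. By Lemma 4.1 a), Lemma 3.3 a) and (3), there is $K\in\mathcal K$ with $\nu/\sigma_K(\nu)\in N_D(u)\cap\partial\gamma_K(\bar x-u)=\partial\Delta_D^K(\bar x)$. □

We turn to the three characterizations. They require $n\ge2$. For $n=1$ we have $\mathcal H=\{(1,1),(-1,-1)\}$, and Lemma 4.1 shows that every kernel yields the Euclidean projection.

We say that $\nu$ *strongly separates* $x$ from $D$ if $\langle\nu,x\rangle>\sigma_D(\nu)$. For $x\notin\operatorname{cl}\operatorname{dom}f$ we have $\|\nabla f_\lambda(x)\|\to\infty$ by (5), so the direction of this gradient is defined for small $\lambda$.

**Theorem 4.6** *For $n\ge2$, the following are equivalent:*

i) *$\omega$ has bounded eccentricity.*

ii) *$u_\lambda(x)$ stays bounded for all $f\in\Gamma$ and all $x\in\mathbb R^n$.*

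iii) *$u_\lambda(x)\to x$ for all $f\in\Gamma$ and all $x\in\operatorname{cl}\operatorname{dom}f$.*

iv) *For all $f\in\Gamma$ and all $x\notin\operatorname{cl}\operatorname{dom}f$, every cluster point of $\operatorname{dir}\nabla f_\lambda(x)$ strongly separates $x$ from $\operatorname{dom}f$.*

*Proof* Assume i). Lemma 4.1 b) gives ii) and iii). In iv), put $D:=\operatorname{cl}\operatorname{dom}f$. By ii) and Lemma 4.1 a), each cluster point $\nu$ comes with some $u\in D$ such that

$$\langle\nu,x\rangle-\sigma_D(\nu)=\langle\nu,x-u\rangle\ge c_\omega\|x-u\|>0.$$

If i) fails, then Lemma 3.3 b) provides $(d,\nu)\in\mathcal H$ with $\langle d,\nu\rangle=0$. For $D:=\{u\mid\langle\nu,u\rangle\le0\}$, the set $\Pi_D(0)$ contains the ray $\{-sd\mid s\ge0\}$. By Theorem 4.4 b), both ii) and iii) fail.

For the ball $D:=-\nu+\mathbb B$ we have $d\notin D$ and $0\in\Pi_D(d)$. Hence $u_{\lambda_k}(d)\to0$ for some $f\in\Gamma(D)$ and $\lambda_k\downarrow0$. As $\nu$ is the only unit normal to $D$ at $0$, Lemma 4.1 a) gives $\operatorname{dir}\nabla f_{\lambda_k}(d)\to\nu$. But $\langle\nu,d\rangle=0=\sigma_D(\nu)$, so iv) fails. □

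The next theorem answers the question posed in the introduction.

**Theorem 4.7** *For $n\ge2$, the following are equivalent:*

i) *$u_\lambda(x)$ converges for all $f\in\Gamma$ and all $x\in\mathbb R^n$.*

ii) *$u_\lambda(x)$ converges whenever $D$ is compact and convex with nonempty interior, $f\in\Gamma(D)$ and $x\notin D$.*

iii) *$\omega$ has a strictly convex limit shape $K$.*

*In this case,*

$$\lim_{x\to\bar x,\ \lambda\downarrow0}u_\lambda(x)=P^K_{\operatorname{cl}\operatorname{dom}f}(\bar x)\qquad\forall f\in\Gamma,\ \bar x\in\mathbb R^n.$$

*Proof* Assume iii). The minimizers are bounded by Lemma 4.1 b). By Theorem 4.4 a) and Proposition 4.5 a), their only cluster point is the stated projection. This proves the formula and i). Clearly, i) implies ii).

Assume ii). By Theorem 4.4 b), $\Pi_D(x)$ has at most one element for all $D$ and $x$ as in ii). We apply this to the half-balls

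$$D:=\{u\mid\langle\nu,u\rangle\le0,\ \|u\|\le\rho\}.$$

If $(d,\nu)\in\mathcal H$ and $\langle d,\nu\rangle=0$, then for $\rho=1$ both $0$ and $d$ lie in $\Pi_D(2d)$. Hence $c_\omega>0$. If $(d,\nu),(d',\nu)\in\mathcal H$, then for large $\rho$ the points

$$\nu-\frac{d}{\langle d,\nu\rangle},\qquad\nu-\frac{d'}{\langle d',\nu\rangle}$$

lie in the flat face of $D$ and belong to $\Pi_D(\nu)$. Hence $d=d'$, and Proposition 3.4 a) gives iii). □

Thus convergence for all $f$ forces the limit to depend on $f$ only through its domain, and to be the metric projection of a fixed, possibly asymmetric, norm. For the gradients, strict convexity is replaced by its dual property.

**Theorem 4.8** *For $n\ge2$, the following are equivalent:*

i) *For all $f\in\Gamma$ and all $x\notin\operatorname{cl}\operatorname{dom}f$, the directions $\operatorname{dir}\nabla f_\lambda(x)$ converge to a vector that strongly separates $x$ from $\operatorname{dom}f$.*

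ii) *$\omega$ has a smooth limit shape $K$.*

*In this case, with $D:=\operatorname{cl}\operatorname{dom}f$,*

$$\lim_{x\to\bar x,\ \lambda\downarrow0}\operatorname{dir}\nabla f_\lambda(x)=\operatorname{dir}\nabla\Delta^K_D(\bar x)\qquad\forall\bar x\notin D.$$

*Proof* Under ii), the set $\partial\Delta_D^K(\bar x)$ is a singleton by (4). The formula follows from Proposition 4.5 b), and the separation from Theorem 4.6.

Assume i). Then $c_\omega>0$ by Theorem 4.6. Suppose that $(d,\nu),(d,\nu')\in\mathcal H$ with $\nu\ne\nu'$, and put

$$D:=\{u\mid\langle\nu,u\rangle\le0,\ \langle\nu',u\rangle\le0\}.\tag{11}$$

Then $d\notin D$, and $-\varepsilon d\in\operatorname{int}D$ for $\varepsilon>0$. For compact $A\subset\operatorname{int}D$ and small $\varepsilon$, both $(-\varepsilon d,\nu)$ and $(-\varepsilon d,\nu')$ are admissible for $(d,A)$. Apply Lemma 4.3 with $x^k:=d$, letting $O_k$ alternate between $\mathbb R^n\times B_{1/k}(\nu)$ and $\mathbb R^n\times B_{1/k}(\nu')$. The resulting function contradicts i). Hence Proposition 3.4 b) gives ii). □

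*Remark 4.9* For $n\geq2$, no kernel makes the directions converge for all $f$ at boundary points of the domain. To see this, take $K\in\mathcal K$ and $z\in K$ with $\|z\|=1$. For a unit vector $\nu$ near $z$, maximizing $\langle\nu,\cdot\rangle$ over the corresponding sublevel sets yields $(d,\nu)\in\mathcal H$ with $\langle d,\nu\rangle\ge\langle z,\nu\rangle$. So there are pairs $(d,\nu),(d',\nu')\in\mathcal H$ with $\nu\neq\nu'$ and all four vectors close to $z$. The preceding argument now applies to the set (11), the point $x=0$, and the pairs $(-\varepsilon d,\nu)$ and $(-\varepsilon d',\nu')$.

*Example 4.10* a) Let $\omega(w):=w_1^2+w_2^4$. Define $f\in\Gamma$ by $f(u):=(1+|u_1-1|)^4/u_2^3$ for $u_2>0$, and $f(u):=+\infty$ otherwise. At $x=0$, minimizing (1) over $u_2$ leaves

$$\kappa\,\lambda^{-9/7}(1+|u_1-1|)^{16/7}+\lambda^{-1}u_1^2$$

with a constant $\kappa>0$. For small $\lambda$ we obtain $u_\lambda(0)=(1,(3\lambda^3/4)^{1/7})$. This tends to $(1,0)$, although $0\in\operatorname{cl}\operatorname{dom}f$.

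b) Strong convexity and a Lipschitz gradient do not ensure convergence. On $\mathbb R^2$, let

$$\omega(w):=\tfrac12\|w\|^2+\varepsilon w_1w_2\sin\log(1+\|w\|^2).$$

For small $\varepsilon>0$ we have $\frac12I\preceq\nabla^2\omega\preceq2I$. Let $f$ be the indicator of the line $\{u_1=0\}$, and let $x=(1,0)$. Then $u_\lambda(x)=(0,-\lambda w_2)$, where $\partial_2\omega(1/\lambda,w_2)=0$. By the mean value theorem, $\|u_\lambda(x)\|$ lies between $\varepsilon/2$ and $2\varepsilon$ times $|\sin\log(1+\lambda^{-2})|$, so it has no limit.

## 5 Polynomial and Separable Kernels

In this section $n\ge2$. We use the following way of finding a limit shape.

**Lemma 5.1** *Suppose that $\omega(t\,\cdot)/b(t)\to h$ pointwise as $t\to\infty$, where $b$ is continuous with $b(t)\to\infty$. Suppose that $h$ is finite, positively homogeneous of degree $p\ge1$, and positive off the origin. Then a multiple of $\{h\le1\}$ is the limit shape of $\omega$.*

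*Proof* By convexity the convergence is locally uniform. Hence $S_{b(t)}/t\to\{h\le1\}$. It remains to note that $b$ takes all large values. □

**Proposition 5.2** *Let $\omega$ be a polynomial kernel with leading form $h$. If $h$ is positive off the origin, then $\omega$ has a smooth and strictly convex limit shape. Otherwise $\omega$ does not have bounded eccentricity.*

*Proof* Let $m\ge2$ be the degree, so that $\omega(t\,\cdot)/t^m\to h\ge0$. In the first case Lemma 5.1 applies. The body $\{h\le1\}$ is smooth by Euler's identity. It is strictly convex, since a segment in $\{h=1\}$ would extend to a whole line in that bounded set.

If $h(d)=0$ for a unit vector $d$, then $\omega(td)=O(t^{m-1})$, so $R(\beta)\ge\kappa\beta^{1/(m-1)}$ for some $\kappa>0$ and all large $\beta$. A direction in which $h>0$ shows that $r(\beta)=O(\beta^{1/m})$. □

For the rest of the section, let

$$\omega(w)=\sum_{i=1}^n\theta(w_i),\qquad\theta\text{ an even kernel on }\mathbb R.\tag{12}$$

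An eventually positive measurable function $g$ is *regularly varying of index $p$* if $g(st)/g(t)\to s^p$ as $t\to\infty$, for all $s>0$. For $p=0$ it is called *slowly varying*. By Karamata's characterization theorem [2, Theorem 1.4.1], $g$ is regularly varying as soon as $g(st)/g(t)$ has a finite positive limit for all $s$ in a set of positive measure. If $\theta'$ is regularly varying of index $p-1$, then $\theta$ is regularly varying of index $p$, by l'Hôpital's rule.

**Lemma 5.3** *Let $\omega$ be given by (12).*

a) *$\omega$ has bounded eccentricity.*

b) *If $\theta$ is regularly varying of index $p\geq1$, then a multiple of the $\ell_p$-ball is the limit shape of $\omega$.*

c) *Suppose that $\omega$ has a limit shape $K$. Then either $\theta'$ is regularly varying of index $p-1$ for some $p\ge1$, or*

$$\theta'(st)/\theta'(t)\to0\qquad\forall s\in(0,1).\tag{13}$$

*In the latter case, $K$ meets the plane of the first two coordinates in a square.*

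*Proof* a) The convex set $S_\beta$ is invariant under permutations and sign changes of the coordinates. With $w$, it therefore contains the $\ell_1$-ball of radius $\|w\|_\infty$. Hence $R(\beta)\le n\,r(\beta)$.

b) Apply Lemma 5.1 with $b:=\theta$.

c) Let $K'$ be the planar section in question, and let $s\in(0,1)$. We have

$$\nabla\omega(t,st,0,\dots,0)=(\theta'(t),\theta'(st),0,\dots,0).$$

By Lemma 3.3 a), the cluster directions of this vector are normal to $K'$ at the boundary point on the ray through $(1,s)$. For all but countably many $s$ the unit normal there is unique, and so $m(s):=\lim_t\theta'(st)/\theta'(t)\in[0,1]$ exists. The function $m$ is nondecreasing.

If $m$ is positive somewhere, the characterization theorem applies to $\theta'$, and the index is nonnegative because $\theta'$ is nondecreasing. Otherwise (13) holds, and $\operatorname{bd}K'$ is vertical in the sector $0<z_2<z_1$. By symmetry, $K'$ is then a square. □

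Sections through the origin inherit strict convexity and smoothness. Squares and $\ell_1$-balls have neither property. Lemma 5.3 and Theorems 4.7 and 4.8 therefore give the following result.

**Theorem 5.4** *Let $n\ge2$, and let $\omega$ be given by (12). The following are equivalent:*

i) *$u_\lambda(x)$ converges for all $f\in\Gamma$ and all $x\in\mathbb R^n$.*

ii) *$\operatorname{dir}\nabla f_\lambda(x)$ converges for all $f\in\Gamma$ and all $x\notin\operatorname{cl}\operatorname{dom}f$.*

iii) *$\theta$ is regularly varying of some index $p\in(1,\infty)$.*

*The limit in i) is the $\ell_p$-projection of $x$ onto $\operatorname{cl}\operatorname{dom}f$.*

If $f$ is restricted to indicator functions, more kernels qualify. The function $\theta'$ belongs to *de Haan's class* if $a(t):=\theta'(et)-\theta'(t)$ is eventually positive and

$$\frac{\theta'(st)-\theta'(t)}{a(t)}\to\log s\qquad\forall s>0.\tag{14}$$

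By de Haan's theorem and its consequences [2, Section 3.7], (14) implies that $\theta'$ is slowly varying and that

$$\frac1{a(t)}\Big(\theta'(t)-\frac1t\int_0^t\theta'(s)\,ds\Big)\to1.\tag{15}$$

**Theorem 5.5** *Let $n\ge3$, and let $\omega$ be given by (12). Then $u_\lambda(x)$ converges for all indicator functions $f=\delta_D\in\Gamma$ and all $x$ if and only if $\theta$ is regularly varying of some index $p\in(1,\infty)$ or $\theta'$ belongs to de Haan's class. In the second case, the limit is the unique minimizer of*

$$\sum_{i=1}^n|x_i-u_i|\log|x_i-u_i|\qquad(0\log0:=0)$$

*among the points $u\in D$ nearest to $x$ in the $\ell_1$-norm.*

*Proof* Put $C:=x-D$ and $t:=1/\lambda$. The points $z(t):=x-u_\lambda(x)$ are the minimizers of $\omega(t\,\cdot)$ over $C$.

*Sufficiency.* By Theorem 5.4 we may assume (14). For $s\ge0$ and large $t$, put

$$h_t(s):=\frac{\theta(st)-\theta(0)-st\,\theta'(t)}{t\,a(t)}.$$

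Then $h_t(0)=0$, while $h_t(1)\to-1$ by (15) and $h_t'(s)\to\log s$ by (14). Hence $h_t(s)\to h(s):=s\log s-s$ on $[0,\infty)$. The convergence is uniform on bounded intervals, because $h$ is continuous and each $h_t$ is monotone on $[0,1]$ and on $[1,\infty)$. Moreover,

$$\omega(tz)=n\theta(0)+t\theta'(t)\|z\|_1+t\,a(t)\sum_ih_t(|z_i|).$$

The set $M$ of minimizers of $\|\cdot\|_1$ over $C$ is compact and convex, and it lies in one closed orthant. So $\sum_ih(|z_i|)$ has a unique minimizer $z^*$ on $M$. Since $\|z(t)\|_1\ge\|z^*\|_1$, the optimality of $z(t)$ gives

$$\sum_ih_t(|z_i(t)|)\le\sum_ih_t(|z_i^*|).$$

As $\theta'$ is slowly varying, the limit shape is an $\ell_1$-ball. By Lemma 4.1 and Proposition 4.5 a), $z(t)$ is bounded and its cluster points lie in $M$. The last inequality shows that they all equal $z^*$.

*Necessity.* Assume that $z(t)$ converges for every nonempty closed convex set $C$.

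*Step 1: $\omega$ has a limit shape.* Fix a unit vector $\nu$, let $C:=\{z\mid\langle\nu,z\rangle\ge1\}$, and let $\zeta$ be the limit of $z(t)$. If $w$ maximizes $\langle\nu,\cdot\rangle$ over $S_\beta$ and $t:=\sigma_{S_\beta}(\nu)$, then $w/t$ minimizes $\omega(t\,\cdot)$ over $C$. Hence $\operatorname{dir}w\to\operatorname{dir}\zeta$ as $\beta\to\infty$, and $(\operatorname{dir}\zeta,\nu)\in\mathcal N(K)$ for every $K\in\mathcal K$. By Lemma 2.2, $\mathcal K$ is a singleton.

In view of Lemma 5.3 c), it remains to exclude (13) and to prove (14) when $\theta'$ is slowly varying. From now on all coordinates after the third are zero, and we omit them.

*Step 2: (13) is impossible.* Assume (13), and consider

$$z^k:=\big(1+\alpha_k,\ \tfrac12-2^{-k-1},\ \eta_k\big),\qquad v^k:=\nabla\omega(t_kz^k)\qquad(k\ge1),$$

where $\eta_k$ alternates between $0$ and $1/8$. The components $v_2^k$ and $v_3^k$ do not depend on $\alpha_k$. Starting from $\alpha_0:=1$, we use (13) to choose $t_k\ge k$ so large that

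$$v_3^k<2^{-k-3}v_2^k,\qquad4v_2^k<\alpha_{k-1}\theta'(t_k).$$

Then we choose $\alpha_k\in(0,\alpha_{k-1}/2]$ with $\alpha_k\theta'(2t_k)\le2^{-k-3}v^k_2$. Since $\theta'(t_k)\le v_1^k\le\theta'(2t_k)$, we obtain

$$\begin{aligned}\langle v^k,z^j-z^k\rangle&\ge-\alpha_kv_1^k+2^{-k-2}v_2^k-v_3^k>0&&(j>k),\\ \langle v^k,z^j-z^k\rangle&\ge\tfrac12\alpha_{k-1}v_1^k-v_2^k-v_3^k>0&&(j<k).\end{aligned}$$

Thus $z^k$ minimizes $\omega(t_k\,\cdot)$ over the compact set $C:=\operatorname{cl}\operatorname{conv}\{z^j\mid j\ge1\}$. The sequence $\{z^k\}$ diverges, which is a contradiction.

*Step 3: slow variation implies (14).* For $z\in(0,\infty)^3$, put

$$\Phi_t(z):=\theta'(tz_1)-2\theta'(tz_2)+\theta'(tz_3).$$

Since $\theta'$ is nondecreasing, unbounded and slowly varying, we have for each $s>0$

$$\int_1^T\big(\theta'(st)-\theta'(t)\big)\frac{dt}t=\int_T^{sT}\theta'(t)\frac{dt}t+O(1)=\theta'(T)\big(\log s+o(1)\big).$$

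Consequently,

$$\int_1^T\Phi_t(z)\frac{dt}t=\theta'(T)\Big(\log\frac{z_1z_3}{z_2^2}+o(1)\Big).\tag{16}$$

Let $z_1z_3>z_2^2$. Choose $\varepsilon>0$ so small that $z':=z-\varepsilon(1,-2,1)$ is positive and satisfies the same inequality, and let $C$ be the segment $[z',z]$. The derivative of $\omega(t\,\cdot)$ in the direction $(1,-2,1)$ is $t\Phi_t$. By (16), $\Phi_t(z')>0$ for arbitrarily large $t$, and for these $t$ the point $z'$ is a minimizer over $C$. Whenever $\Phi_t(z)\le0$, the point $z$ is a minimizer. Convergence therefore forces $\Phi_t(z)>0$ for all large $t$. In the same way, $z_1z_3<z_2^2$ forces $\Phi_t(z)<0$ for all large $t$.

In terms of $g(\tau):=\theta'(e^\tau)$, this has the following meaning. Given two adjacent intervals of different lengths, the increment of $g(\tau+\cdot)$ is strictly larger over the longer one, for all large $\tau$. In particular, the increment over any fixed nondegenerate interval is eventually positive.

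Let $0<b<L$, and let $k,N$ be positive integers with $k/N<b/L$. Split $[0,L]$ into $N$ consecutive intervals of strictly decreasing lengths, so close to $L/N$ that the first $k$ lie in $[0,b]$. For large $\tau$ the increments decrease as well, so the first $k$ account for at least the fraction $k/N$ of their sum. Hence

$$\liminf_{\tau\to\infty}\frac{g(\tau+b)-g(\tau)}{g(\tau+L)-g(\tau)}\ge\frac bL.$$

The same argument, started from the right endpoint and applied to $[b,L]$, shows that the upper limit is at most $b/L$. Thus the ratio of the increments over any two nondegenerate bounded intervals tends to the ratio of their lengths. This is (14). □

For $\theta(s)=(1+|s|)\log(1+|s|)-|s|$ and $n\ge3$, the minimizers therefore converge for all indicator functions, but not for all $f\in\Gamma$. Hence indicator functions alone cannot prove Theorem 4.7. For $\theta=\cosh$ and $n\ge3$, convergence already fails for the indicator of a compact convex set.

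Both effects have precedents in best $\ell_p$-approximation from convex sets. Landers and Rogge [12] obtained the entropy selection as $p\downarrow1$, and our sufficiency proof follows the same first-order expansion. Egger and Huotari [9] showed that divergence is possible as $p\to\infty$. Theorem 5.5 adds that, within the class (12), no other selection rule can occur.

## 6 Application to Convex-Composite Functions

Let $f\in\Gamma$, let $G:\mathbb R^q\to\mathbb R^n$ be continuously differentiable, and put $\phi_\lambda:=f_\lambda\circ G$. The gradient consistency theorem [6, Theorem 5.3] describes the limits of $\nabla\phi_\lambda$ at points of $\operatorname{dom}(f\circ G)$ that satisfy the basic constraint qualification. The results above give a counterpart at infeasible points, where no constraint qualification is needed.

**Corollary 6.1** *Let $\omega$ have bounded eccentricity, and let $G(\bar x)\notin D:=\operatorname{cl}\operatorname{dom}f$.*

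a) *If $x^k\to\bar x$, $\lambda_k\downarrow0$ and $\{\nabla\phi_{\lambda_k}(x^k)\}$ is bounded, then $0\in\partial(\Delta^K_D\circ G)(\bar x)$ for some $K\in\mathcal K$.*

b) *If $\omega$ has a smooth limit shape $K$ and $\nabla(\Delta^K_D\circ G)(\bar x)\ne0$, then*

$$\lim_{x\to\bar x,\ \lambda\downarrow0}\operatorname{dir}\nabla\phi_\lambda(x)=\operatorname{dir}\nabla(\Delta_D^K\circ G)(\bar x).$$

*Proof* a) Put $v^k:=\nabla f_{\lambda_k}(G(x^k))$. Then $\|v^k\|\to\infty$ and $\nabla\phi_{\lambda_k}(x^k)=G'(x^k)^Tv^k$. Hence every cluster point $\nu$ of $\{\operatorname{dir}v^k\}$ satisfies $G'(\bar x)^T\nu=0$. By Proposition 4.5 b), a positive multiple of $\nu$ lies in $\partial\Delta_D^K(G(\bar x))$ for some $K\in\mathcal K$. Since $\Delta^K_D$ is finite and convex, the chain rule [17, Theorem 10.6] gives the assertion.

b) This follows from Theorem 4.8 and the chain rule. □

For the quadratic penalty, part a) is the classical fact that infeasible limit points are stationary for the constraint violation, cf. [15, Theorem 17.2]. A kernel with a limit shape measures this violation in the gauge of that shape.

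## 7 Final Remarks

Supercoercivity governs the minimizers in (1) on the domain of $f$. Outside the domain they are governed by the directions of $\nabla\omega$ at infinity, which are recorded in the horizon relation. Theorem 4.4 turns this relation into a description of the possible cluster points, and Theorems 4.6–4.8 translate it into conditions on the sublevel sets of the kernel.

Three questions are not settled here. Theorem 4.4 b) assumes that the domain has nonempty interior, so for thinner domains we only have the inclusion (10). Theorem 5.5 concerns kernels of the form (12), and we have no corresponding criterion for general kernels. Finally, we have not characterized the kernels of unbounded eccentricity for which the gradient directions always converge at points outside $\operatorname{cl}\operatorname{dom}f$, possibly to vectors that do not strongly separate.

## References

1. Beck, A., Teboulle, M.: Smoothing and first order methods: A unified framework. SIAM J. Optim. **22**, 557–580 (2012)
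2. Bingham, N.H., Goldie, C.M., Teugels, J.L.: Regular Variation. Cambridge University Press, Cambridge (1987)
3. Bolte, J., Pauwels, E.: Curiosities and counterexamples in smooth convex optimization. Math. Program. **195**, 553–603 (2022)
4. Brézis, H.: Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert. North-Holland, Amsterdam (1973)
5. Burke, J.V., Hoheisel, T.: Epi-convergent smoothing with applications to convex composite functions. SIAM J. Optim. **23**, 1457–1479 (2013)
6. Burke, J.V., Hoheisel, T.: Epi-convergence properties of smoothing by infimal convolution. Set-Valued Var. Anal. **25**, 1–23 (2017)
7. Combettes, P.L., Reyes, N.N.: Moreau's decomposition in Banach spaces. Math. Program. **139**, 103–114 (2013)
8. Cominetti, R.: Nonlinear averages and convergence of penalty trajectories in convex programming. In: Ill-posed Variational Problems and Regularization Techniques, pp. 65–78. Springer, Berlin (1999)
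9. Egger, A., Huotari, R.: The Pólya algorithm on convex sets. J. Approx. Theory **56**, 212–216 (1989)
10. Friedlander, M.P., Goodwin, A., Hoheisel, T.: From perspective maps to epigraphical projections. Math. Oper. Res. **48**, 1711–1740 (2023)
11. Gilbert, J.C., Gonzaga, C.C., Karas, E.: Examples of ill-behaved central paths in convex optimization. Math. Program. **103**, 63–94 (2005)
12. Landers, D., Rogge, L.: Natural choice of $L_1$-approximants. J. Approx. Theory **33**, 268–280 (1981)
13. Laude, E., Patrinos, P.: Anisotropic proximal point algorithm. Preprint (2023)
14. Moreau, J.J.: Proximité et dualité dans un espace hilbertien. Bull. Soc. Math. France **93**, 273–299 (1965)
15. Nocedal, J., Wright, S.J.: Numerical Optimization, 2nd edn. Springer, New York (2006)
16. Pesme, S., Dragomir, R.-A., Flammarion, N.: Implicit bias of mirror flow on separable data. Advances in Neural Information Processing Systems **37** (2024)
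17. Rockafellar, R.T., Wets, R.J.-B.: Variational Analysis. Springer, Berlin (1998)
18. Strömberg, T.: The operation of infimal convolution. Dissertationes Math. **352** (1996)
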